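# Control laws of polylogarithmic degree are safe on most of a shrunken viability kernel: finite-horizon linear sampled-data systems with convex constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling-based methods under-approximate a viability kernel by the convex hull of verified states, which can take exponentially many samples. We show that this cost can be avoided by fitting the verified *inputs* instead. Consider a disturbance-free linear sampled-data system with $n$ states, $q$ scalar input values over a finite horizon, and compact convex constraints that are strictly feasible. We prove that a single polynomial map from initial states to input sequences, of degree $(\epsilon^{-1}\log\frac{nq}{\epsilon\eta})^{O(1)}$, is safe on all but an $\eta$ fraction of the kernel shrunk by the factor $1-\epsilon$. The degree bound does not depend on the system matrices or the shape of the constraints. Given exact feasibility and safety tests, a randomized algorithm finds such a map in quasi-polynomial time for fixed $\epsilon$. A deterministic algorithm that handles arbitrary convex sets through the same tests needs exponentially many of them when $\epsilon\le1/10$ and $\eta\le1/4$. The proof rests on a polynomial approximation theorem for arbitrary isotropic log-concave distributions. The exponents are large, and we do not claim a practical method.

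## 1 Introduction

Hard limits on states and inputs can be respected only from certain initial states, and these form the viability kernel. In a sampled-data (SD) system the input is held between sampling instants, while the limits apply at all times. For a linear plant with convex limits and a finite horizon, testing one state is a convex program. The difficulty is to describe the kernel as a whole, together with safe inputs, in a form that no longer needs the solver.

Kaynama, Gillula and Tomlin [1] shoot random rays, find boundary points by bisection, and take their convex hull. Two expectations motivate that design. Sampling should scale with the dimension, and random choices should beat deterministic ones, as they do in volume computation [2, 3]. The hull cannot meet the first expectation. If the kernel is a ball, an inscribed polytope needs exponentially many vertices to match the volume of a ball with 10% smaller radius.

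Every successful feasibility test also produces a safe input, which the hull discards. We show that regression on these inputs meets both expectations, with quasi-polynomial cost, if a small margin and a small exceptional set are allowed.

### 1.1 Related Work

For smooth, positively curved bodies, the hull of $N$ random boundary points misses a volume of order $N^{-2/(n-1)}$ [4]. Ray-based hulls are also used in stochastic reachability [5].

Explicit predictive control tabulates a piecewise affine law [6]. Such laws have been approximated by polynomials [7] and by learned models with safety guarantees [8, 9]. Smoothing the controller before imitating it is studied in [10]. We know of no earlier subexponential bound on the size of a polynomial law that covers most of a shrunken kernel for general convex constraints.

Low-degree regression is standard in learning theory [11]. Its guarantees in high dimension typically need Gaussian or product distributions, or targets that depend on few directions [12]. Bizeul and Klartag [13] study Lipschitz regression under log-concave laws, assuming a rate of polynomial approximation. The uniform law on a viability kernel can be the uniform law on any convex body, so we need a rate without such assumptions.

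Several ingredients come from elsewhere.

- We use Eldan's stochastic localization [15, 16] and Klartag's Poincaré bound [17].
- Lemma 2 sharpens a monotonicity computation of Klartag and Putterman [18] in the manner of parabolic frequency arguments [19].
- Lemma 4 and the first part of Lemma 5 use familiar techniques. The second part of Lemma 5 is a weaker form of an estimate in [21].
- The first derivative of the flow in Lemma 6 is studied in [20].
- Polynomial fitting of posterior means along a diffusion appears in [14], for Gaussian mixtures.

### 1.2 Summary of Contributions

Our main result, Theorem 2, concerns disturbance-free linear SD systems with strictly feasible compact convex constraints over a finite horizon. For fixed $\epsilon$ it gives a law of polylogarithmic degree that is safe on a $1-\eta$ fraction of the kernel shrunk by $1-\epsilon$. Given exact feasibility and safety tests, the law is computed in randomized quasi-polynomial time.

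The key step is Theorem 1. Under every isotropic log-concave law, Gaussian averages of bounded functions are close in probability to polynomials of polylogarithmic degree, provided the averaging scale is at least inverse polylogarithmic.

Section 2 states the problem. Section 3 presents the algorithm and its lemmas, and Sections 4 and 5 prove its guarantees. Section 6 shows that hulls, deterministic queries and the requirement $\eta=0$ each rule out such guarantees. The longest proof is in the Appendix.

## 2 Problem Formulation

Consider
$$\dot x=Ax+Bu,\qquad x\in\mathbb R^n,\quad n\ge2,\quad u\in\mathcal U\subset\mathbb R^m,$$
on $[0,\tau]$. The input is constant on each of $N_\delta=\lceil\tau/\delta\rceil$ sampling intervals, so an input signal is a vector $\mathbf u\in\mathbb R^q$ with $q=mN_\delta$. The set $\mathcal U$ and the state constraint $\mathcal K$ are compact and convex. The set of safe pairs
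$$\mathcal S=\{(x_0,\mathbf u):\mathbf u\in\mathcal U^{N_\delta},\ x(t)\in\mathcal K\text{ for all }t\in[0,\tau]\}$$
is then compact and convex. We assume that it has interior, which holds if some trajectory and its input stay in the interiors of $\mathcal K$ and $\mathcal U$. The SD viability kernel $\mathcal V$ is the projection of $\mathcal S$ onto $x_0$.

**Definition 1 (Complete Law).** For $\pi:\mathbb R^n\to\mathbb R^q$, let $\mathcal V_\pi=\{x_0:(x_0,\pi(x_0))\in\mathcal S\}$. We call $\pi$ *$(\epsilon,\eta)$-complete* if, for some $\bar x\in\mathcal V$, the set $\mathcal V_\pi$ contains at least a $1-\eta$ fraction of the volume of $\epsilon\bar x+(1-\epsilon)\mathcal V$.

We seek a complete polynomial law of low degree for $\epsilon,\eta\in(0,1/2)$. Our construction applies to any convex body $\mathcal S\subset\mathbb R^{n+q}$ and its projection $\mathcal V$.

### 2.1 Preliminaries and Notation

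The letters $C,c$ denote positive universal constants that may change between occurrences. We write $\mathcal B$ for the Euclidean unit ball, $G$ for an independent standard Gaussian vector, and
$$P_vf(x)=\mathbb Ef(x+\sqrt v\,G).$$
The norm $|\cdot|$ is the Euclidean norm of all entries of a vector or tensor. For matrices $\|\cdot\|$ is the operator norm, and $\|\cdot\|_\nu$ is the norm of $L^2(\nu)$.

A law is *isotropic* if it has mean zero and identity covariance. It is *normalized* if $|\mathbb EX|\le1/8$ and $\|\mathrm{Cov}X-I\|\le1/8$. It is *$\alpha$-strongly log-concave* if its density times $e^{\alpha|x|^2/2}$ is log-concave. Its Poincaré constant $C_P(\nu)$ is the least constant with $\mathrm{Var}_\nu\varphi\le C_P\|\nabla\varphi\|_\nu^2$.

We use four known facts.

**(P1)** A log-concave law has $C_P\le C\log n\,\|\mathrm{Cov}\|$ [17]. Poincaré constants are subadditive under independent sums. An $\omega^{-1}$-strongly log-concave law has $C_P\le\omega$, and adding $\sqrt vG$ makes it $(\omega+v)^{-1}$-strongly log-concave.

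**(P2)** For smooth $\varphi$ there is a polynomial $p$ of degree $<k$ with $\|\varphi-p\|_\nu^2\le C_P^k\|\nabla^k\varphi\|_\nu^2$. Choose $p$ so that $\nabla^j(\varphi-p)$ has mean zero for all $j<k$, and apply the Poincaré inequality $k$ times.

**(P3)** Hermite expansion gives $|\nabla^jP_vf|^2\le j!\,v^{-j}P_v(f^2)$. It also shows that $\varphi(G)$ is within mean-square error $(D-j)^{-j}\,\mathbb E|\nabla^j\varphi(G)|^2$ of a polynomial of degree $\le D$, for $D>j$.

**(P4)** An isotropic convex body lies between $\mathcal B$ and $(n+1)\mathcal B$ [22]. Hence a body with normalized uniform law lies between $\frac12\mathcal B$ and $2n\mathcal B$.

## 3 Methodology

### 3.1 Overview of the Algorithm

Two tests give access to the problem. We take them to be exact and count each as one operation, like an arithmetic operation on reals or a Gaussian draw.

- **Feasible**$(x)$ reports whether $x\in\mathcal V$. If so, it returns $f(x)$ with $(x,f(x))\in\mathcal S$. We assume only that $f$ is Borel.
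- **Check**$(x,\mathbf u)$ reports whether $(x,\mathbf u)\in\mathcal S$.

We are also given concentric balls, one inside $\mathcal S$ and one containing it, whose radii have ratio $\varrho$. Three further subroutines are built from these.

- **Normalize** changes $x$ affinely and changes $\mathbf u$ affinely in $(x,\mathbf u)$. Afterwards the uniform law $\mu$ on $\mathcal V$ is normalized, and
$$\{0\}\times\mathcal B\subset\mathcal S,\qquad|\mathbf u|\le\Lambda:=(n+q)^C\ \text{ on }\mathcal S.\tag{1}$$
- **Estimate** evaluates an expectation to a prescribed accuracy $\zeta$ by Monte Carlo.
- **Fit**$_d$ returns a polynomial map of degree $\le d$ whose total $\ell_1$ residual on given data is at most twice the minimum.

Section 5 implements them. From now on we use the new coordinates and set $f=0$ outside $\mathcal V$.

Two expectations are needed. The first is the averaged input
$$F(x)=(1-\tfrac\epsilon2)\,\mathbb Ef\big(\lambda(x+\sqrt vG)\big),\qquad\lambda=\frac{1-\epsilon}{1-\epsilon/2}.$$
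The second is the mean $a_s(\theta)$ of the tilted law
$$\mu_{s,\theta}(dx)\propto e^{\theta\cdot x-s|x|^2/2}\mu(dx).$$

The parameters are
$$\ell=\log\frac{nq}{\epsilon\eta},\quad v=\frac{c\,\epsilon^2}{\ell^4},\quad R=2n,\quad\kappa=\frac1{6R^2},\quad J=\lceil e^{C_1\ell}\rceil,\quad\zeta=e^{-C_2\ell},$$
$$k=\lceil2C_2\ell\rceil,\quad h=\frac c{k^3\log^3n},\quad s_i=\frac{2hi}J,\quad d=\lceil(\ell/\epsilon)^{C_3}\rceil,\quad N=\lceil n^{C_4d}\rceil.$$
The universal constants $C_1,\dots,C_4$ are chosen large in that order.

> **Algorithm 1** (computes a polynomial control law)
>
> 1. Run Normalize.
> 2. For $i=0,\dots,J-1$, draw $N$ copies of $\theta=s_iX+\sqrt{s_i}G$ with $X\sim\mu$. Label each with an estimate of $a_{s_i}(\theta)$, and let $b_i$ be the result of Fit$_k$.
> 3. Draw one standard Brownian path $Z$ in $\mathbb R^n$ at the times $s_i$.
> 4. Draw $N$ states from $\mu$. Keep a state $x$ if, for every $i$, the map $b_i$ is within $\kappa/2$ of an estimate of $a_{s_i}$ at the point $s_ix+Z_{s_i}$.
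> 5. Label each kept state with an estimate of $F(x)$, and let $p$ be the result of Fit$_d$.
> 6. Return $\pi(x_0)=p(x_0/(1-\epsilon))$ in the original coordinates.

Steps 2–4 remove outliers. This matters because polynomials that are accurate on typical states can be enormous on rare ones.

### 3.2 Dealing With Irregular Inputs

The function $f$ may be discontinuous everywhere. Its average $F$ is smooth and leaves room for error.

**Lemma 1.** *If $x\in\mathcal V$ and $|\mathbf u-F(x)|\le\epsilon/4$, then $((1-\epsilon)x,\mathbf u)\in\mathcal S$.*

*Proof.* Let $O$ be the event that both $\pm\sqrt vG$ lie in $\frac\epsilon2\mathcal V$. The gauge of $\mathcal V$ is 2-Lipschitz by (P4). Its Gaussian mean is at most $C\log^2n$ by Lemma 5(b) in the Appendix. Gaussian concentration and the choice of $v$ give $\Pr(O^c)\le\epsilon/(8\Lambda)$.

On $O$, the point $Y=\lambda(x+\sqrt vG)$ lies in $\mathcal V$, because $\lambda(1+\epsilon/2)\le1$. By symmetry $\mathbb E[Y\mid O]=\lambda x$. Convexity gives $(\lambda x,\bar f)\in\mathcal S$ for $\bar f=\mathbb E[f(Y)\mid O]$.

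Mix this pair with the ball in (1), giving the ball weight $\epsilon/2$. Then every input within $\epsilon/2$ of $(1-\epsilon/2)\bar f$ is safe at $(1-\epsilon)x$. Finally,
$$|F(x)-(1-\epsilon/2)\bar f|\le2\Lambda\Pr(O^c)\le\epsilon/4.\qquad\square$$

### 3.3 Dealing With the Shape of the Kernel

We must now approximate $F$ by a polynomial. We first do so under strongly log-concave laws, at a rate independent of the dimension.

**Lemma 2.** *Let $\alpha,v\in(0,1]$ and $R\ge1$. Let $\nu$ be $\alpha$-strongly log-concave and supported in $R\mathcal B$, and let $f$ be Borel with $|f|\le1$. For every integer $d\ge1$ there is a polynomial $p$ of degree $<d$ with*
$$\|P_vf-p\|_\nu\le(1+\alpha v/4)^{-d/2},$$
*whose coefficients are at most $e(2dR/v)^d$ in absolute value.*

*Proof.* Let $Y$ have law $\nu'=\nu*\mathcal N(0,\frac v2I)$. This law is $\omega^{-1}$-strongly log-concave for $\omega=2/\alpha$. Let $p_0$ be the orthogonal projection of $P_{v/2}f$ onto polynomials of degree $<d$ in $L^2(\nu')$. Put $g=P_{v/2}f-p_0$. We bound $\|g\|_{\nu'}$ and may assume $g\ne0$.

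For $r>0$, let $\rho_r$ be the density of $Y+\sqrt rG$, and set
$$w_r(y)=\mathbb E[g(Y)\mid Y+\sqrt rG=y],\qquad M(r)=\int w_r^2\rho_r,\qquad E(r)=\int|\nabla w_r|^2\rho_r.$$
Gaussian convolution is injective, so $M(r)>0$. The functions $w_r$ and $\log\rho_r$ and their derivatives grow at most polynomially, and $\rho_r$ has Gaussian tails. This justifies the integrations by parts below.

Both $\rho_r$ and $w_r\rho_r$ solve the heat equation, so
$$\partial_rw=\tfrac12\Delta w+\nabla\log\rho\cdot\nabla w.$$
Put $L=\Delta+\nabla\log\rho\cdot\nabla$ and $H=-\nabla^2\log\rho$. By (P1), $H\succeq(r+\omega)^{-1}I$. Differentiation and Bochner's identity give
$$M'=-E,\qquad E'=-\int\big(|\nabla^2w|^2+2H(\nabla w,\nabla w)\big)\rho=-\int\big((Lw)^2+H(\nabla w,\nabla w)\big)\rho.$$
Since $E=-\int wLw\,\rho$, Cauchy–Schwarz yields
$$E'\le-\frac{E^2}M-\frac E{r+\omega}.$$
Hence the frequency $\Omega(r)=(r+\omega)E/M$ is nonincreasing.

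Because $g$ is orthogonal to polynomials of degree $<d$, (P2) and (P3) give
$$M(r)=\mathbb E[g(Y)P_rw_r(Y)]\le\|g\|_{\nu'}(\omega/r)^{d/2}\sqrt{d!\,M(r)}.$$
Thus $M(r)=O(r^{-d})$ as $r\to\infty$. If $\Omega(r_0)=d'<d$ for some $r_0$, monotonicity would bound $M(r)$ below by a positive multiple of $r^{-d'}$. This is impossible, so $\Omega\ge d$ everywhere.

Integrate $(\log M)'\le-d/(r+\omega)$ and use $M\le\|g\|_{\nu'}^2$ near $r=0$. This gives $M(r)\le(1+r/\omega)^{-d}\|g\|_{\nu'}^2$. Therefore
$$\|g\|_{\nu'}^2=\mathbb E[g(Y)P_{v/2}f(Y)]\le\sqrt{M(v/2)}\le(1+\alpha v/4)^{-d/2}\|g\|_{\nu'}.$$
Take $p=P_{v/2}p_0$. Jensen's inequality gives $\|P_vf-p\|_\nu\le\|g\|_{\nu'}$.

For the coefficients, $\|p_0\|_{\nu'}\le1$ implies $P_{v/2}(p_0^2)(x)\le1$ at some $x\in R\mathcal B$. There $|\nabla^jp(x)|\le\sqrt{j!}\,(2/v)^{j/2}$ by (P3). Taylor expansion from $x$ to $0$ gives the stated bound. $\square$

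The uniform law on $\mathcal V$ is not strongly log-concave. It becomes so after conditioning on a noisy observation of the state. The resulting polynomial has coefficients that depend on the observation, and hence on the state. The next proposition replaces those coefficients by polynomials too.

**Proposition 1.** *Let $\mu$ be any normalized log-concave law supported in $R\mathcal B$, where $R\ge n$. Let $X\sim\mu$, let $Z$ be an independent Brownian motion, and put $\theta_s=sX+Z_s$. For integers $k\ge\max(2,\log n)$ and $J\ge1$, define $h,s_i,\kappa$ as in Section 3.1.*

*(a) For each $s\le2h$, some polynomial map $b$ of degree $\le k$ satisfies $\mathbb E|a_s(\theta_s)-b(\theta_s)|^2\le e^{-k}$.*

*(b) There is an event $\mathcal E$, depending only on $Z$, with $\Pr(\mathcal E^c)\le CR^{18}/J$ and the following property. Given polynomial maps $b_0,\dots,b_{J-1}$ of degree $\le k$, put*
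$$\mathcal G=\mathcal E\cap\{|a_{s_i}(\theta_{s_i})-b_i(\theta_{s_i})|\le\kappa\text{ for all }i\}.$$
*For Borel $f$ with $|f|\le1$, $v\in(0,1]$ and $\beta\in(0,1/2)$, there is a polynomial $p_Z$ of degree $\le(k\log(R/\beta)/v)^C$, with coefficients depending only on $Z$, such that*
$$\mathbb E\big[1_{\mathcal G}\,|P_vf(X)-p_Z(X)|\big]\le\beta.$$

The proof is in the Appendix. It has a consequence that does not involve control.

**Theorem 1 (Log-Concave Approximation).** *Let $X$ be isotropic and log-concave in $\mathbb R^n$, $n\ge2$, and let $\beta\in(0,1/2)$. In each case below, some polynomial $p$ satisfies $\Pr(|\varphi(X)-p(X)|>\beta)\le\beta$.*

*(i) If $\varphi=P_vf$ with $|f|\le1$ and $v\in(0,1]$, the degree is at most $(2\log(n/\beta)/v)^C$.*

*(ii) If $|\varphi|\le1$ and $\varphi$ is $L$-Lipschitz with $L\ge1$, the degree is at most $(2L\log n/\beta)^C$.*

*Proof.* (i) Condition on $|X|\le R=Cn/\beta$. This discards probability at most $n/R^2\le\beta/4$. The conditioned law is log-concave. It is normalized by Cauchy–Schwarz, because unit linear functionals of $X$ have universally bounded fourth moments.

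Take $J=\lceil(R/\beta)^C\rceil$, then $k=\lceil C\log(JR/\beta)\rceil$, and take the $b_i$ from Proposition 1(a). Chebyshev's inequality gives $\Pr(\mathcal G^c)\le\beta/4$. Apply Proposition 1(b) with accuracy $\beta^2/4$, then Markov's inequality. By Fubini's theorem, some fixed path $Z$ gives the required polynomial.

(ii) Put $Y=X+\sqrt vG$ and $f(Y)=\mathbb E[\varphi(X)\mid Y]$. Given $Y$, the law of $X$ is $v^{-1}$-strongly log-concave. Hence
$$\mathbb E|\varphi(X)-P_vf(X)|^2\le\mathbb E|\varphi(X)-f(Y)|^2\le vL^2.$$
Choose $v=\beta^3/(8L^2)$ and apply (i) with $\beta/2$. $\square$

### 3.4 Dealing With Finitely Many Samples

**Lemma 3.** *Let $(X,Y,\chi)$ take values in $\mathbb R^n\times\mathbb R^r\times\{0,1\}$, and let $\gamma>0$ and $\beta\in(0,1/2)$. Suppose some polynomial map $p^*$ of degree $\le d$ satisfies*
$$\mathbb E[\chi|Y-p^*(X)|]\le\frac{\gamma\beta^2}{2r}.$$
*Draw at least $(r(n+1)^d/\beta)^C$ independent copies, and apply* Fit$_d$ *to those with $\chi=1$. With probability at least $1-2\beta$, the result $p$ satisfies $\Pr(\chi=1,\ |Y-p(X)|>\gamma)\le2\beta$.*

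*Proof.* Average the $\ell_1$ loss over all draws, counting zero when $\chi=0$. By Markov's inequality, with probability at least $1-\beta$ this average is at most $\gamma\beta/(2\sqrt r)$ for $p^*$. It is then at most $\gamma\beta/\sqrt r$ for $p$. So at most a $\beta$ fraction of the draws have $\chi=1$ and $\|Y-p(X)\|_\infty>\gamma/\sqrt r$.

Within $\{\chi=1\}$, such events are unions of $2r$ half-spaces in the coordinates $Y$ and the monomials of $X$. Their VC dimension is at most $(r(n+1)^d)^C$. With probability at least $1-\beta$, all their empirical frequencies are within $\beta$ of their probabilities [26]. $\square$

## 4 Conservatism and Convergence

### 4.1 Algorithm Correctness

Whatever the random draws, $\mathcal V_\pi\subset\mathcal V$. For $x_0\in\mathcal V_\pi$, the input $\pi(x_0)$ meets all constraints, including those between sampling instants. Membership is decided by one polynomial evaluation and one call to Check, without optimization. A state in the exceptional set is therefore recognized before any input is applied.

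### 4.2 Algorithm Convergence

**Theorem 2 (Main Result).** *Let $\mathcal S\subset\mathbb R^{n+q}$ be a convex body, $n\ge2$, such as the set of safe pairs in Section 2. Let $\epsilon,\eta\in(0,1/2)$ and $\ell=\log(nq/(\epsilon\eta))$.*

*There is an $(\epsilon,\eta)$-complete polynomial law of degree at most $(\ell/\epsilon)^C$. With the access described in Section 3.1, Algorithm 1 returns one with probability at least $9/10$, using*
$$\exp\big((\ell/\epsilon)^C\big)+(n+q+\log\varrho)^C$$
*operations. The constant $C$ is universal.*

*Proof.* The operation count is proved in Section 5. That section also shows that, with probability at least $0.97$, Normalize succeeds and the run agrees with an idealized run. In the idealized run, samples are exactly uniform and any estimate with error above $\zeta$ is replaced by the exact value. Within each regression the data remain independent and identically distributed. We analyze this run.

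*Step 2.* By Proposition 1(a), each regression has a polynomial with mean error at most $e^{-k/2}+\zeta\le2\zeta$. Apply Lemma 3 with $\gamma=\kappa/2$ and $\beta=\eta/(200J)$. Its hypothesis holds when $C_2$ is large compared with $C_1$. With probability at least $0.99$, all $J$ fits succeed. Fix such fits. Averaged over $Z$, Step 4 then rejects a state with probability at most $\eta/100$.

*Steps 3 and 4.* Each coordinate of $F/\Lambda$ is $P_v$ applied to a function bounded by 1. Proposition 1(b), with accuracy $\zeta$, gives a polynomial map $p_Z$ of degree $\le d$ with
$$\mathbb E\big[1_{\mathcal G}|F(X)-p_Z(X)|\big]\le q\Lambda\zeta.$$
By the choice of $J$ and Markov's inequality, all of the following hold with probability at least $0.96$ over the whole path $Z$:

- the event $\mathcal E$ occurs;
- the conditional rejection probability is at most $\eta/2$;
- $\mathbb E[1_{\mathcal G}|F(X)-p_Z(X)|\mid Z]\le100q\Lambda\zeta$.

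Fix such a path. Since $\zeta\le\kappa/2$, every kept state satisfies $\mathcal G$.

*Step 5.* Let $\chi$ indicate that a state is kept. The map $p_Z$ has mean error at most $(100q\Lambda+1)\zeta$ on kept states. Apply Lemma 3 with $\gamma=\epsilon/8$ and $\beta=\eta/100$. With probability at least $0.99$,
$$\mu\{x:|p(x)-F(x)|>\epsilon/4\}\le\eta/2+\eta/50\le\eta.$$
For every other $x\in\mathcal V$, Lemma 1 shows that $\pi$ is safe at $(1-\epsilon)x$.

The failure probabilities sum to at most $0.09$. Undoing the affine changes preserves the degree bound and volume ratios. The center $\bar x$ is the origin chosen by Normalize. Existence follows because the success probability is positive and a Borel $f$ always exists, for example the least-norm safe input. $\square$

## 5 Computational Complexity & Scalability

We use two standard results for convex bodies given by a membership test and inner and outer balls.

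- In polynomial time one can find concentric homothetic ellipsoids, inside and outside the body, whose ratio is polynomial in the dimension [24].
- With high probability, one can normalize the uniform law in polynomial time. One can also sample $\mu_{s,\theta}$, $s\le1$, to any total variation accuracy, in time polynomial in $n$, $|\theta|$ and the inverse accuracy [23].

**Normalize.** First normalize $\mathcal V$, using Feasible. Next find the ellipsoids for $\mathcal S$, using Check, and let $x^*$ be the state coordinate of their center. Complete the square in $\mathbf u$ in the inner ellipsoid. This gives an affine change of $\mathbf u$ after which $\{x^*\}\times\mathcal B\subset\mathcal S$ and $|\mathbf u|\le(n+q)^C$ on $\mathcal S$.

By (P4), $-x^*/(4n)\in\mathcal V$. Mixing with a safe pair over this state places a ball of radius $1/(4n+1)$ over $x=0$. Recentering and rescaling gives (1). The cost is $(n+q+\log\varrho)^C$.

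**Estimate.** There are $O(NJ)$ estimates, each of a vector bounded by $\Lambda$ or $R$. With high probability, all the tilts $\theta$ used have norm at most $C(n+\sqrt{\log NJ})$, and we abort otherwise. By Hoeffding's inequality, $e^{C\ell}\log N$ draws per estimate make all errors at most $\zeta$ with high probability. Choose the sampler's accuracy inversely proportional to the total number of draws. All these failures, including that of Normalize, then have total probability at most $0.03$.

**Fit.** This is $\ell_1$ regression with at most $(n+1)^d$ features. After orthonormalizing the design matrix, least squares gives a $\sqrt N$-approximation. Polynomially many subgradient steps improve the factor to 2.

The total cost after Normalize is $N^C=\exp((\ell/\epsilon)^C)$, which completes the proof of Theorem 2. For fixed $\epsilon$ and $\eta$, it is quasi-polynomial in the numbers of states, inputs and sampling intervals.

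A simpler variant suffices if only volume matters. Skip Steps 2–4 and draw the states from $\mu_{\epsilon,0}$. Lemmas 1–3 then give, with probability at least $9/10$, a law of degree $O(\ell^5/\epsilon^3)$ that is safe at $(1-\epsilon)x$ for a set of $x$ with $\mu_{\epsilon,0}$-measure at least $1/2$. By Jensen's inequality, $d\mu_{\epsilon,0}/d\mu\le e^{\epsilon n}$. Hence
$$\mathrm{vol}(\mathcal V_\pi)\ge\tfrac12(1-\epsilon)^ne^{-\epsilon n}\,\mathrm{vol}(\mathcal V).$$

## 6 Examples

Throughout this section $\epsilon\le1/10$, $\eta\le1/4$, and $n$ is large.

### 6.1 Convex Hulls Need Exponentially Many Vertices

For $\dot x=0$ and $\mathcal K=\mathcal B$, the kernel is $\mathcal B$. The hull of $N$ points of $\mathcal B$ has volume at most $N2^{-n}\mathrm{vol}(\mathcal B)$ [2]. Covering a $1-\eta$ fraction of the shrunken kernel therefore takes $N\ge\frac34(1.8)^n$ vertices, however they are chosen.

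### 6.2 Deterministic Algorithms Need Exponentially Many Tests

**Proposition 2.** *Suppose a deterministic algorithm, using $N$ calls to* Feasible *and* Check, *returns an $(\epsilon,\eta)$-complete law for every convex body $\frac12\mathcal B\subset\mathcal S\subset2\mathcal B$ in $\mathbb R^{n+1}$. The law may have any form but makes no further calls. Then $N\ge e^{cn}$.*

*Proof.* Answer as for $\mathcal B\times[-1,1]$, with Feasible returning $0$. Let $x_i$ be the queried states lying in $\mathcal B$. Put $\mathcal P=\mathrm{conv}(\{x_i\}\cup\frac12\mathcal B)$ and
$$\mathcal S_\pm=\mathrm{conv}\big((\mathcal P\times[-1,1])\cup(\mathcal B\times\{\pm1\})\big).$$
Both bodies agree with all the answers, and both project onto $\mathcal B$. So the output $\pi$ is the same for both. Each of its two safe sets has relative volume at least $\frac34(1-\epsilon)^n$ inside a translate of $(1-\epsilon)\mathcal B$ contained in $\mathcal B$. The centers of these translates may differ, so we compare directions rather than states.

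Call a direction $\omega$ *exposed* if $\omega\cdot x_i\le1/2$ for all $i$. The other directions have spherical measure at most $Ne^{-n/8}$. Suppose $x$ has an exposed direction, $|x|>3/4$, and $(x,u)\in\mathcal S_\pm$. Then $\pm u>0$. Otherwise at least half the weight in the convex combination would lie on $\mathcal P\times[-1,1]$, forcing $|x|\le3/4$. Thus the two safe sets overlap in relative volume at most $(3/4)^n+Ne^{-n/8}$.

To force an overlap, we take the center as part of the output, as it is for Algorithm 1. Both safe sets then occupy at least $3/4$ of the same translate, so
$$\tfrac12(0.9)^n\le(3/4)^n+Ne^{-n/8}.$$
Since $0.9>e^{-1/8}$, the claim follows. $\square$

Proposition 2 is thus proved for algorithms that, like Algorithm 1, return the center $\bar x$ together with the law. That requirement is part of its hypothesis, and of the deterministic lower bound wherever it is quoted in this paper. The bound concerns the class of all convex bodies, which is the class covered by Theorem 2.

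### 6.3 The Exceptional Set Cannot Be Removed

**Proposition 3.** *There are SD systems with $q=2n$ for which every $(\epsilon,0)$-complete polynomial law has degree at least $c\sqrt n$.*

*Proof.* Kashin's theorem [25] gives an $n\times2n$ matrix $B$ with $\mathcal B\subset B[-1,1]^{2n}\subset\rho\mathcal B$, where $\rho$ is universal. Its columns $B_i$ satisfy $\sum|B_i|^2\le\rho^2$, by averaging over signs. Take
$$\dot x=x-Bu,\qquad\mathcal U=[-1,1]^{2n},\qquad\mathcal K=\rho\mathcal B,\qquad\delta=\tau=\log(8\rho\sqrt n).$$
The kernel is symmetric. It contains $\mathcal B$, whose points can be held at equilibrium. So every shrunken copy contains $\frac12\mathcal B$. By continuity, an $(\epsilon,0)$-complete polynomial law $\pi$ is safe on all of $\frac12\mathcal B$.

Since $x(\tau)=Bu+e^\tau(x_0-Bu)$, safety gives
$$|\pi_i(x)|\le1,\qquad|x-B\pi(x)|\le\frac1{4\sqrt n}\qquad(x\in\tfrac12\mathcal B).$$
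Suppose the degree is at most $d$, with $1\le d\le\sqrt n$. Bernstein's inequality on lines through $0$ gives $|\nabla\pi_i(0)|\le2d$ and $\|I-B\nabla\pi(0)\|\le1/2$. Taking traces,
$$n/2\le2d\sum|B_i|\le2d\rho\sqrt{2n}.\qquad\square$$

## 7 Conclusions, Extensions, and Future Work

For finite-horizon linear SD systems with strictly feasible compact convex constraints, most of a slightly shrunken viability kernel is covered by one polynomial law of polylogarithmic degree. Random sampling finds that law with quasi-polynomially many exact feasibility and safety tests.

Only convexity of $\mathcal S$ is used. Known delays, time-varying linear dynamics, convex rate limits and convex terminal sets are therefore covered whenever $\mathcal S$ remains a convex body. One can also replace $\mathcal S$ by a polytope of eroded sampled constraints, as in [1]. Feasible is then a linear program, and the guarantee refers to that polytope's projection.

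The result has clear limits. The margin is a margin in scale, so it costs a factor $(1-\epsilon)^n$ in volume. The law plans an input sequence from the initial state and does not reject disturbances. The exponent in Theorem 2 is far too large for practical use, and we do not know whether polynomial cost is possible for fixed $\epsilon$.

## Appendix: Proof of Proposition 1

We use the following standard facts about stochastic localization [15, 16]. Given the path $(\theta_r)_{r\le s}$, the law of $X$ is $\mu_{s,\theta_s}$. Its covariance is $\Sigma_s=\nabla a_s(\theta_s)$. The process
$$W_s=\theta_s-\int_0^sa_r(\theta_r)\,dr$$
is a Brownian motion in the filtration of $\theta$. Writing $a_s$ for $a_s(\theta_s)$,
$$da_s=\Sigma_s\,dW_s,\qquad d\Sigma_s=\sum_iK_i\,dW_s^i-\Sigma_s^2\,ds,\qquad K_i=\partial_i\nabla a_s.$$

For a continuous path $w$, let $\Psi(w)$ be the solution of $y_s=w_s+\int_0^sa_r(y_r)\,dr$. It exists and is unique because $\|\nabla a_r\|\le\min(R^2,1/r)$. In particular $\theta=\Psi(W)$.

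For a vector-valued map $\Xi$, put $\|\nabla^j\Xi\|_*=\sup_{|u|=1}|\nabla^j(u\cdot\Xi)|$.

**Lemma 4.** *For $j\ge1$, $\ \|\nabla^ja_s(\theta)\|_*\le j!\,C_P(\mu_{s,\theta})^{(j+1)/2}$.*

*Proof.* Take expectations under $\mu_{s,\theta}$, and put $e_z(x)=e^{z\cdot x}/\mathbb Ee^{z\cdot X}$. Then $a_s(\theta+z)=\mathbb E[Xe_z(X)]$. For a symmetric $j$-tensor $H$, let $g=\langle H,\nabla_z^je_z|_{z=0}\rangle$.

Since $\nabla_x^ie_z=z^{\otimes i}e_z$ and $\mathbb Ee_z=1$, we have $\mathbb E\nabla^ig=0$ for $i<j$, and $\nabla^jg=j!\,H$. Iterating the Poincaré inequality gives $(\mathbb Eg^2)^{1/2}\le j!\,C_P^{j/2}|H|$. Finally,
$$\langle H,\nabla^j(u\cdot a_s)\rangle=\mathrm{Cov}(u\cdot X,g),\qquad\mathrm{Var}(u\cdot X)\le C_P.\qquad\square$$

**Lemma 5.** *(a) There is a random variable $\Theta\ge1$ such that $C_P(\mu_{s,\theta_s})\le\min(1/s,\Theta)$ for all $s$, and $\mathbb E\Theta^j\le n(Cj\log^3n)^j$ for all integers $j\ge1$.*

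*(b) If $\mu$ is uniform on $\mathcal V$, the gauge of $\mathcal V$ satisfies $\mathbb E\|G\|_{\mathcal V}\le C\log^2n$.*

*Proof.* Let $T$ be the first time at which $\|\Sigma_s-I\|\ge1/2$. Until then, (P1) and Lemma 4 give
$$u^\top\sum_iK_i^2\,u=|\nabla^2(u\cdot a_s)|^2\le\varsigma^2:=C\log^3n\qquad(|u|=1).$$
Let $M_s$ be the martingale part of $\Sigma$, stopped at $T$. The second derivative of $\mathrm{tr}\,e^{\lambda M}$ in direction $K$ is at most $\lambda^2\mathrm{tr}(e^{\lambda M}K^2)$. By Itô's formula, $e^{-\lambda^2\varsigma^2s/2}\,\mathrm{tr}\,e^{\lambda M_s}$ is a supermartingale for every real $\lambda$.

If $T\le s\le1/18$, the drift has contributed at most $1/8$, so $\|M_T\|\ge1/4$. The maximal inequality, optimized over $\lambda$, gives
$$\Pr(T\le s)\le2n\exp\big(-c/(s\log^3n)\big).\tag{2}$$
For small $c$ this also holds, trivially, when $s>1/18$.

(a) Take $\Theta=\max(1,C\log n,1/T)$. Use the first bound of (P1) before $T$ and the bound $1/s$ afterwards. Integrating (2) gives the moments.

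(b) Let $\tilde\Sigma$ equal $\Sigma$ before $T$ and $I$ afterwards, and put $\tilde a_s=a_0+\int_0^s\tilde\Sigma\,dW$. With an independent Brownian motion $W''$, define
$$dW'=\tfrac12\tilde\Sigma^{-1}dW+(I-\tfrac14\tilde\Sigma^{-2})^{1/2}dW''.$$
Then $W'$ is a Brownian motion, and $\tilde a-a_0-\frac12W'$ has zero covariation with it. Martingale representation gives $\mathbb E[\tilde a_s\mid W']=a_0+\frac12W'_s$.

Since $a_{s\wedge T}\in\mathcal V$ and $\frac12\mathcal B\subset\mathcal V$, Jensen's inequality yields
$$\mathbb E\|a_0+\tfrac12W'_s\|_{\mathcal V}\le1+2\mathbb E|\tilde a_s-a_{s\wedge T}|\le1+2\sqrt{ns\Pr(T\le s)}.$$
For $s=c/\log^4n$ the right side is at most 3, by (2). Now use $|a_0|\le1/8$. $\square$

**Lemma 6.** *Let $h\le1/2$, let $g$ be Borel with $|g|\le1$, and put $\phi(w)=(P_{2h}g)(\Psi(w)_{2h})$. For each integer $j\ge\log n$ there is a polynomial $Q$ in finitely many values of the path, of degree at most $Cj^8\log^{18}n/h$, with*
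$$\mathbb E|\phi(W)-Q(W)|^2\le e^{-2j}.$$

*Proof.* Expand $W$ on $[0,2h]$ in the Lévy–Ciesielski basis. Its coefficients $\xi_1,\xi_2,\dots$ are independent standard Gaussians, and each is a linear combination of finitely many values of $W$. We differentiate with respect to $\xi_1,\dots,\xi_m$, with bounds independent of $m$. These derivatives exist and are bounded, because those of $a_s$ are. Bessel's inequality gives $\|\nabla W_s\|_*\le\sqrt s\le1$.

At the realized path, put $z=\sqrt h/(20\Theta^3)$ and
$$\psi_s=\sum_{i=1}^j\frac{\|\nabla^i\theta_s\|_*}{i!}z^i.$$
Operator norms multiply under tensor products. So Faà di Bruno's formula bounds the corresponding sum for $\Xi(\theta_s)$ by
$$\sum_{i\ge1}\frac{\|\nabla^i\Xi\|_*}{i!}\,\psi_s^i.\tag{3}$$
For $\Xi=a_s$, Lemmas 4 and 5 bound (3) by $2\min(1/s,\Theta)\psi_s$, provided $\sqrt\Theta\,\psi_s\le1/2$. While that condition holds, the integral equation for $\theta$ gives
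$$\psi_s\le z+2\int_0^s\min(1/r,\Theta)\,\psi_r\,dr.$$
Gronwall's inequality then gives $\psi_s\le e^2\Theta^2z<0.4\sqrt h/\Theta$. By continuity the condition holds throughout $[0,2h]$.

Now take $\Xi=P_{2h}g$ and $s=2h$. By (P3), (3) is at most $\sum_{i\ge1}(\psi_{2h}/\sqrt{2h})^i\le1$. Hence $|\nabla^j\phi|\le j!\,z^{-j}$. Lemma 5(a) and $n\le e^j$ give
$$\mathbb E|\nabla^j\phi|^2\le(Cj^8\log^{18}n/h)^j.$$
By Jensen's inequality the same bound holds for $\phi_m=\mathbb E[\phi\mid\xi_1,\dots,\xi_m]$. By (P3), $\phi_m$ is within $e^{-j}/2$ in $L^2$ of a polynomial of the stated degree. For large $m$, it is also within $e^{-j}/2$ of $\phi$. $\square$

**Proof of Proposition 1(a).** By (P1), the law of $\theta_s$ has Poincaré constant at most $s+s^2C\log n\le4h$. By (P2) and Lemmas 4 and 5, the best mean-square error is at most
$$(4h)^k\,n\,(k!)^2\,\mathbb E\Theta^{k+1}\le n^2\,Ck\log^3n\,\big(Chk^3\log^3n\big)^k.$$
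Since $k\ge\log n$, this is at most $e^{-k}$ when the constant in $h$ is small. $\square$

**Proof of Proposition 1(b).**

*Step 1: the event $\mathcal E$.* We may assume $J\ge24R^5$, since otherwise the empty event suffices. Let $\mathcal E$ be the event that $|Z_s-Z_{s_i}|\le1/(12R^4)$ on every interval $[s_i,s_{i+1}]$. Doob's fourth-moment inequality gives $\Pr(\mathcal E^c)\le CR^{18}/J$.

The map $a_s(\theta)$ is $R^2$-Lipschitz in $\theta$ and $R^3$-Lipschitz in $s$. So on $\mathcal E$ it varies by at most $2R^3/J+1/(12R^2)\le\kappa$ along each interval. Define
$$e_s=a_s(\theta_s)-b_i(\theta_{s_i})\qquad(s_i\le s<s_{i+1}).$$
On $\mathcal G$ we have $|e_s|\le2\kappa$ for all $s<2h$.

*Step 2: a nearly Brownian path that is polynomial in the state.* Put
$$\hat W_s=W_s+\int_0^se_r\,dr=sX+Z_s-\sum_i\big(\min(s,s_{i+1})-s_i\big)_+\,b_i(s_iX+Z_{s_i}).$$
For fixed $Z$, each value $\hat W_s$ is a polynomial of degree $\le k$ in $X$.

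Let $\hat\theta=\Psi(\hat W)$. On $\mathcal G$, Gronwall's inequality gives
$$|\hat\theta_{2h}-\theta_{2h}|\le4h\kappa\exp\int_0^1\min(R^2,1/r)\,dr=4h\kappa\,eR^2\le\sqrt{2h}.\tag{4}$$

Replace $e_s$ by $e'_s=e_s1_{\{|e_s|\le2\kappa\}}$, which changes nothing on $\mathcal G$. By Girsanov's theorem, $W+\int e'$ is Brownian under the density
$$\mathcal L=\exp\Big(-\int e'\cdot dW-\tfrac12\int|e'|^2\Big).$$
Moreover $\mathbb E\mathcal L^{-1}\le e$. Cauchy–Schwarz gives, for every Borel functional $\Gamma$,
$$\mathbb E\big[1_{\mathcal G}|\Gamma(\hat W)|\big]\le\sqrt e\,\big(\mathbb E\,\Gamma(W)^2\big)^{1/2}.\tag{5}$$

*Step 3: a polynomial with smooth coefficients.* Each $\mu_{h,\theta}$ is $h$-strongly log-concave. Apply Lemma 2 with $d_1=\lceil10\log(4/\beta)/(hv)\rceil$. It gives polynomials $p_\theta$ of degree $<d_1$ with
$$\mathbb E|P_vf(X)-p_{\theta_h}(X)|^2\le\beta^2/16.$$
Their coefficients are bounded by $M_0=e(2d_1R/v)^{d_1}$. They are continuous in $\theta$, because they come from orthogonal projections with continuous nonsingular Gram matrices.

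Define
$$\Phi(x,y)=\mathbb E\,p_{(y+\sqrt{2h}G)/2}(x)=\sum_{|\alpha|<d_1}\Phi_\alpha(y)\,x^\alpha.$$
Each $\Phi_\alpha/M_0$ is $P_{2h}$ applied to a function bounded by 1.

If $|y'-y|\le\sqrt{2h}$, a Gaussian change of measure gives $|P_{2h}g(y')|^2\le e\,P_{2h}(g^2)(y)$. Apply this with $g(y)=p_{y/2}(X)-P_vf(X)$, using (4). The pair $(X,(\theta_{2h}+\sqrt{2h}G)/2)$ has the same law as $(X,\theta_h)$. Therefore
$$\mathbb E\big[1_{\mathcal G}|P_vf(X)-\Phi(X,\hat\theta_{2h})|\big]\le\sqrt e\,\beta/4\le\beta/2.\tag{6}$$

*Step 4: replacing the coefficients.* Choose an integer $j\ge\log n$ with
$$\sqrt e\,(n+1)^{d_1}R^{d_1}M_0\,e^{-j}\le\beta/2.$$
One can take $j=O(d_1\log(d_1R/v))$. Lemma 6 gives polynomial functionals $Q_\alpha$ with
$$\mathbb E|\Phi_\alpha(\Psi(W)_{2h})-Q_\alpha(W)|^2\le M_0^2e^{-2j}.$$
Set
$$p_Z(X)=\sum_\alpha Q_\alpha(\hat W)\,X^\alpha.$$
By Step 2, this is a polynomial in $X$ whose coefficients depend only on $Z$. Its degree is at most
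$$d_1+Ckj^8\log^{18}n/h\le(k\log(R/\beta)/v)^C.$$
There are at most $(n+1)^{d_1}$ monomials, and each is bounded by $R^{d_1}$. So (5) gives
$$\mathbb E\big[1_{\mathcal G}|\Phi(X,\hat\theta_{2h})-p_Z(X)|\big]\le\beta/2.$$
Together with (6), this proves the proposition. $\square$

## References

[1] S. Kaynama, J. H. Gillula, C. J. Tomlin, "A sampling-based approach to scalable constraint satisfaction in linear sampled-data systems—Part I: Computation," arXiv:1405.2363, 2014.

[2] G. Elekes, "A geometric inequality and the complexity of computing volume," *Discrete Comput. Geom.* 1, 1986.

[3] M. Dyer, A. Frieze, R. Kannan, "A random polynomial-time algorithm for approximating the volume of convex bodies," *J. ACM* 38, 1991.

[4] C. Schütt, E. Werner, "Polytopes with vertices chosen randomly from the boundary of a convex body," Lecture Notes in Math. 1807, 2003.

[5] A. P. Vinod, M. M. K. Oishi, "Stochastic reachability of a target tube: Theory and computation," arXiv:1810.05217.

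[6] A. Bemporad, M. Morari, V. Dua, E. N. Pistikopoulos, "The explicit linear quadratic regulator for constrained systems," *Automatica* 38, 2002.

[7] M. Kvasnica, J. Löfberg, M. Fikar, "Stabilizing polynomial approximation of explicit MPC," *Automatica* 47, 2011.

[8] M. Hertneck, J. Köhler, S. Trimpe, F. Allgöwer, "Learning an approximate model predictive controller with guarantees," *IEEE Control Syst. Lett.* 2, 2018.

[9] S. Ganguly, S. Gupta, D. Chatterjee, "Data-driven learning of feedback maps for explicit robust predictive control: an approximation theoretic view," arXiv:2510.13522.

[10] D. Pfrommer et al., "On the sample complexity of imitation learning for smoothed model predictive control," IEEE CDC, 2024.

[11] A. Kalai, A. Klivans, Y. Mansour, R. Servedio, "Agnostically learning halfspaces," *SIAM J. Comput.* 37, 2008.

[12] G. Chandrasekaran, A. Klivans, V. Kontonis, R. Meka, K. Stavropoulos, "Smoothed analysis for learning concepts with low intrinsic dimension," COLT, 2024.

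[13] P. Bizeul, B. Klartag, "Entropy and learning of Lipschitz functions under log-concave measures," preprint, 2025.

[14] K. Gatmiry, J. Kelner, H. Lee, "Learning mixtures of Gaussians using diffusion models," preprint, 2024.

[15] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.* 23, 2013.

[16] B. Klartag, J. Lehec, "Isoperimetric inequalities in high-dimensional convex sets," *Bull. Amer. Math. Soc.* 62, 2025.

[17] B. Klartag, "Logarithmic bounds for isoperimetry and slices of convex sets," *Ars Inveniendi Analytica*, 2023.

[18] B. Klartag, E. Putterman, "Spectral monotonicity under Gaussian convolution," *Ann. Fac. Sci. Toulouse Math.* 32, 2023.

[19] C.-C. Poon, "Unique continuation for parabolic equations," *Comm. Partial Differential Equations* 21, 1996.

[20] D. Mikulincer, Y. Shenfeld, "The Brownian transport map," *Probab. Theory Related Fields* 190, 2024.

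[21] P. Bizeul, B. Klartag, "Distances between non-symmetric convex bodies: optimal bounds up to polylog factors," preprint, 2025.

[22] R. Kannan, L. Lovász, M. Simonovits, "Isoperimetric problems for convex bodies and a localization lemma," *Discrete Comput. Geom.* 13, 1995.

[23] L. Lovász, S. Vempala, "Fast algorithms for logconcave functions: sampling, rounding, integration and optimization," FOCS, 2006.

[24] M. Grötschel, L. Lovász, A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[25] B. S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Math. USSR-Izv.* 11, 1977.

[26] V. N. Vapnik, A. Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory Probab. Appl.* 16, 1971.
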